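# The Uniform Hardcore Lemma with Oracle Gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform hard-core lemma of Barak, Hardt and Kale starts from an algorithm that queries a dense measure and returns a circuit predicting a function $f$ on that measure. The circuit itself cannot query the measure. We ask whether the lemma survives if it can. We show that the resulting statement is equivalent to $\mathrm{EXP}^{\mathrm{NP}}=\mathrm{BPP}$. If we only ask that small circuits for $f$ exist, it is equivalent to $\mathrm{EXP}^{\mathrm{NP}}\subseteq\mathrm{P/poly}$.

Behind these equivalences is an unconditional lemma: a predictor that succeeds on all measures of density $\delta$ yields a circuit of error $\delta$ with one $\mathrm{EXP}^{\mathrm{NP}}$ gate. Both the gate and the error are optimal. In particular, Holenstein's improvement of the error to $\delta/2$ fails for predictors that make a single query. Under the quadratic residuosity assumption, a single query already prevents boosting to any constant error below $1/4$.

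## 1 Introduction

Impagliazzo's hard-core lemma [11] locates the difficulty of a mildly hard function in a dense set of inputs, on which the function is almost unpredictable. In uniform versions of the lemma, the adversary is one algorithm, fixed before the set is chosen. In compensation, it receives oracle access to the set, or more generally to a measure. Holenstein [9] proved such a lemma with optimal density. Barak, Hardt and Kale [2] gave a simpler and more efficient proof using approximate Bregman projections, and Vadhan and Zheng [20] extended their method to a uniform min-max theorem.

These results restrict the use of the oracle. In [2], the adversary first queries the measure and then outputs an ordinary circuit. In the usual statement of Holenstein's lemma [10], the queries must be independent of the input. Either way, the adversary may not look at its input and then inspect the hard core at related points.

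The proof in [2] needs this restriction. The weight that boosting assigns to a point $y$ depends on $f(y)$. If the weak circuits query weights, then the final circuit for $f$ contains calls to $f$, at points that cannot be hardwired. In this paper we determine whether the lemma itself needs the restriction. Put differently, does a mildly hard function have a hard core that stays hard for an adversary who can recognize it?

**1.1 Our Results.** Boolean functions take values in $\{\pm1\}$. A *measure* is a map $M:\{0,1\}^n\to[0,1]$, with weights given to $n$ bits of precision. Its *density* is $\mu(M)=\mathbb E[M]$. We write $x\sim M$ and $\mathbb E_M$ for sampling in proportion to $M$. Parameters $\delta,\gamma:\mathbb N\to(0,\frac12]$ are always polynomial-time computable and at least $1/\mathrm{poly}(n)$. Statements about families refer to all sufficiently large $n$.

DEFINITION 1.1. *A $(\delta,\gamma)$-predictor for $f=\{f_n\}$ is a probabilistic polynomial-time oracle algorithm $A$ such that, for every measure $M$ of density at least $\delta(n)$,*
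$$\Pr_{x\sim M}[A^M(x)=f_n(x)]\ge\tfrac12+\gamma(n).$$

An efficient algorithm that returns a weak circuit with $M$-gates gives a predictor. The predictors used to prove the next theorem have this form, so it holds under either reading.

THEOREM 1.1. *Consider the following statements, quantified over all $\delta,\gamma$ and all $f$ having a $(\delta,\gamma)$-predictor.*

(U) *Some probabilistic polynomial-time algorithm with oracle access to $f_n$ outputs, with probability at least $2/3$, an ordinary circuit that agrees with $f_n$ on a $1-\delta$ fraction of inputs.*

(N) *Some ordinary circuits of polynomial size agree with $f_n$ on a $1-\delta$ fraction of inputs.*

*Then (U) holds if and only if $\mathrm{EXP}^{\mathrm{NP}}=\mathrm{BPP}$, and (N) holds if and only if $\mathrm{EXP}^{\mathrm{NP}}\subseteq\mathrm{P/poly}$.*

Neither collapse is believed and, to our knowledge, neither has been refuted. The lemma with oracle gates is therefore presumably false, but any counterexample would separate these classes.

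The theorem rests on two matching results. The first is the hard-core lemma that does hold.

THEOREM 1.2. *There is a boolean function $K\in\mathrm{EXP}^{\mathrm{NP}}$ with the following property. If $f$ has a $(\delta,\gamma)$-predictor, then an algorithm $B$, running in time $\mathrm{poly}(n,\log\frac1\eta)$ without access to $f$, outputs with probability at least $1-\eta$ a string $w$ such that $K(w,\cdot)$ agrees with $f_n$ on more than a $1-\delta$ fraction of inputs.*

The second shows that the full power of $\mathrm{EXP}^{\mathrm{NP}}$ is needed, even to get the error slightly below $1/4$, and even when $\delta$ is polynomially small.

THEOREM 1.3. *For every $L\in\mathrm{EXP}^{\mathrm{NP}}$ and every $\delta$, there is a family $f$ with a $(\delta,\delta/100)$-predictor such that, if polynomial-size circuits agree with $f$ on a $\frac34+\delta$ fraction of inputs, then $L\in\mathrm{P/poly}$.*

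Finally, the restriction on the oracle matters from the first query on.

THEOREM 1.4.

1. *For all constants $\delta,\epsilon\in(0,\frac12]$ and every oracle $O$, there is a family $f$ with a one-query $(\delta,\epsilon^3/128)$-predictor such that all circuits of size $2^{n/2}$ with $O$-gates have error at least $(1-\epsilon)\delta$.*
2. *Assume quadratic residuosity is hard for polynomial-size circuits. Then there is a family of functions on efficiently samplable domains, indexed by the modulus, with a one-query $(\delta,\Omega(\delta))$-predictor for every $\delta$, on which polynomial-size circuits have error at least $\frac14-n^{-\omega(1)}$.*

Compared with [2, 9, 20], Theorem 1.2 allows arbitrary adaptive queries. Its error matches the main theorem of [2]. Holenstein's construction reduces that error to $\delta/2$ for ordinary circuits (see [2, Section 5.2]), and Theorem 1.4 rules out any such improvement here.

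As in [2], our measures are defined on the inputs of $f$. In cryptographic applications they are often defined on the coins of a sampler that produces an input together with its label. Our lower bounds do not address that variant.

The closest work in technique is Hirahara's [8], which identifies an honest $\mathrm{EXP}^{\mathrm{NP}}$ oracle among several. Lemma 5.1 adapts his construction. Checking the output of a list decoder in order to remove advice is an idea of Trevisan and Vadhan [19]. Games between two oracles were studied by Feigenbaum, Koller and Shor [5], and Lemma 3.1 is in essence the result of Zhang, Farina and Sandholm [21] that team games can be solved with an NP oracle. What is new is the reduction in each direction between these tasks and prediction on dense measures.

## 2 Overview of the proof

For Theorem 1.2, let $F$ and $G$ be two candidates for $f$, and run the predictor on the set where they disagree. Queries to this set can be answered without knowing which candidate is right. If one candidate is $f$ and the other is $\delta$-far from it, the predictor tends to side with $f$. It is therefore a referee for a symmetric game in which $f$ beats every distant function and essentially never loses. An equilibrium of this game must be concentrated near $f$.

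**2.1 Reading a polynomial off a measure.** For Theorem 1.3, we encode $L$ in a low-degree polynomial $g$ and let $f$ be a biased hash of the values of $g$. A measure that is uncorrelated with the hash leaves the bias intact, so the bias predicts $f$. A measure that is correlated with the hash reveals $g$ through list decoding.

The difficulty is that the predictor cannot tell these cases apart. It can pick $g$ from a list that contains it, but it cannot certify that its pick $g'$ equals $g$. It needs a single prediction that works in both cases. We make the bias part of the input and spread it over $[-1,1]$. No dense measure can concentrate on one value of the bias, and this leaves room for a prediction that correlates both with the bias and with the hash of $g'$.

## 3 Symmetric Games and Approximate Projections

A *referee* is a randomized circuit $R$ of size $S\ge n$, with output in $\{-1,0,1\}$ and oracle gates for two functions $F,G:\{0,1\}^n\to\{\pm1\}$. Its *payoff* is
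$$u(F,G)=\tfrac12\,\mathbb E[R^{F,G}-R^{G,F}].$$

LEMMA 3.1. *Given $R$ and a power of two $\xi<1$, a deterministic algorithm with an NP oracle finds in time $\mathrm{poly}(2^S/\xi)$ a list $\mathcal G$ of functions such that $\mathbb E_{G\in\mathcal G}\,u(F,G)\le\xi$ for every $F$. The length of the list is a power of two that is computable in time $\mathrm{poly}(S,\log\frac1\xi)$.*

We include a proof for completeness. It uses online gradient descent [22], with approximate projections obtained from linear optimization as in [13].

*Proof.* Let $r$ denote the coins of $R$, and let $a$ assign an answer to every oracle gate. The pair $(r,a)$ determines all queries and the output $o(r,a)$. For $b\in\{1,2\}$, let $\phi(F)_{r,a,b}$ be $1$ if $F$ gives the answers $a$ at all gates of the $b$-th oracle, and $0$ otherwise. Then
$$\mathbb E[R^{F,G}]=\mathbb E_r\sum_a o(r,a)\,\phi(F)_{r,a,1}\,\phi(G)_{r,a,2}.$$
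Hence $u(F,G)=\langle\phi(F),J\phi(G)\rangle$ for an antisymmetric matrix $J$, whose dimension $D=2^{O(S)}$ is a power of two. Each row of $J$ has at most one nonzero entry, of absolute value at most $1$. Thus $\|Jy\|^2\le D$ for $y\in[0,1]^D$.

> **Parameters:** $\lambda=\xi/(2D)$ and $T=1/\lambda^2$.
>
> Maintain functions $G_1,\dots,G_T$, initially constant, and their average $y=\frac1T\sum_i\phi(G_i)$.
>
> **For** $t=1,\dots,T$:
> 1. Put $y_t=y$ and append $G_1,\dots,G_T$ to $\mathcal G$.
> 2. Put $z=y_t+\lambda Jy_t$.
> 3. While some $F$ has $\langle z-y,\phi(F)-y\rangle>D/T$, replace by $F$ a function $G_i$ that minimizes $\langle z-y,\phi(G_i)\rangle$.
>
> **Output:** $\mathcal G$.

Figure 1: Gradient descent with approximate Euclidean projections.

Run the algorithm in Figure 1, using the NP oracle to find the truth table of $F$. A replacement has $\langle z-y,\phi(F)-\phi(G_i)\rangle>D/T$, so it lowers $\|z-y\|^2$ by at least $2D/T^2-D/T^2=D/T^2$. This quantity starts at no more than $\lambda^2D=D/T$. Step 3 therefore ends after at most $T$ replacements.

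Let $y_{t+1}$ be the resulting average, and fix $v=\phi(F)$ for any $F$. The stopping condition and the identity $\langle y_t,Jy_t\rangle=0$ give
$$\|v-y_{t+1}\|^2\le\|v-z\|^2+\frac{2D}{T}\le\|v-y_t\|^2-2\lambda\langle v,Jy_t\rangle+3\lambda^2D.$$
Summing over $t$,
$$\mathbb E_{G\in\mathcal G}\,u(F,G)=\frac1T\sum_t\langle v,Jy_t\rangle\le\frac{D}{2\lambda T}+\frac{3\lambda D}{2}=\xi.$$
The list has length $T^2$. ∎

## 4 Dense Measures and List Decoding

Fix $\delta$, and an integer $\kappa\ge1$ with $\delta(n)\ge n^{-\kappa}$. For $2^j\le n<2^{j+1}$, put
$$\ell=20\kappa j,\qquad q=2^\ell,\qquad m=\lfloor n/\ell\rfloor-5,\qquad\epsilon=\delta^2/400.$$
Thus $q=\Theta(n^{20\kappa})$. Identify $\mathbb F=\mathbb F_q$ with $\{0,\dots,q-1\}$ so that $0$ and $1$ keep their meaning. A *codeword* is a polynomial $g:\mathbb F^m\to\mathbb F$ of total degree at most $n$. Distinct codewords agree on at most an $n/q$ fraction of points. *Overwhelming* probability means $1-2^{-\Omega(n)}$.

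We use local list decoding in the following form.

THEOREM 4.1. (SUDAN, TREVISAN AND VADHAN [17]) *There are a constant $c_0$ and a probabilistic $\mathrm{poly}(n)$-time algorithm that, given oracle access to $E:\mathbb F^m\to\mathbb F$, outputs a list of circuits with $E$-gates such that, with overwhelming probability,*

1. *every codeword that agrees with $E$ on more than a $c_0\sqrt{n/q}$ fraction of points is computed by a circuit in the list, and*
2. *every circuit in the list computes a codeword.*

The first property is the reconstruction theorem of [17], after amplifying each output machine and fixing its coins. For the second, discard the circuits that fail a low-degree test [6], and self-correct the rest along random lines, again amplifying and fixing coins. Both steps use a union bound over the $q^m\le2^n$ points.

DEFINITION 4.1. *A family of codewords $\{g_n\}$ is selectable if a probabilistic polynomial-time algorithm, given $1^n$ and oracles for two codewords, always picks one of them, and picks $g_n$ with overwhelming probability whenever $g_n$ is among them.*

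By repeated comparison, such an algorithm also picks $g_n$ from any list of polynomially many codewords that contains it.

**4.1 A Biased Encoding.** Parse an $n$-bit input as $(x,\pi,\omega)$. Here $x\in\mathbb F^m$, $\pi$ is a univariate polynomial of degree at most $3$ over $\mathbb F$, and $\omega$ has between $\ell$ and $2\ell$ bits. Let $\theta\in\{0,\dots,q-1\}$ be given by the first $\ell$ bits of $\omega$. For a codeword $g$, define
$$f_g(x,\pi,\omega)=\begin{cases}+1&\text{if }\pi(g(x))<\theta,\\-1&\text{otherwise,}\end{cases}\qquad\qquad\beta=\frac{2\theta}{q}-1.$$
The *bias* $\beta$ is the mean of $f_g$ over $\pi$. We have $\mathbb E|\beta|=\frac12$. The values of $|\beta|$ are multiples of $2/q$, and each has probability at most $2/q$.

LEMMA 4.1. (DECODING) *Let $g=g_n$ belong to a selectable family. There is a probabilistic polynomial-time algorithm that, given oracle access to any measure $M$, outputs a circuit with $M$-gates. With overwhelming probability this circuit computes a codeword $g'$, and either $g'=g$, or*
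$$\big|\mathbb E[M\,h\,(f_g-\beta)]\big|\le3\epsilon\tag{4.1}$$
*for every $[-1,1]$-valued function $h$ of the pair $(\pi(g'(x)),\omega)$.*

Since $h$ depends on the decoder's own output, decoding the correlations of $M$ alone would not suffice. We decode its low-degree influences, in the manner of [15].

*Proof.* For $s\in\mathbb F^{\mathbb F}$ with at most two nonzero entries, let
$$\chi_s(\pi)=(-1)^{\mathrm{Tr}\sum_c s_c\pi(c)}.$$
The values of $\pi$ are 4-wise independent, so these functions are orthonormal. For $c\in\mathbb F$, define
$$I_x(c)=\mathbb E_\omega\sum_{s:\,s_c\ne0}\big(\mathbb E_\pi[M(x,\pi,\omega)\chi_s(\pi)]\big)^2.$$
Each $s$ is counted for at most two values of $c$, so Bessel's inequality gives $\sum_cI_x(c)\le2$. Hence $\Lambda_x=\{c:I_x(c)\ge\epsilon^2\}$ has at most $2/\epsilon^2$ elements. We can compute $\Lambda_x$ exactly in polynomial time, since $(\pi,\omega)$ takes at most $q^6$ values.

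For $i\le2/\epsilon^2$, let $E_i(x)$ be the $i$-th element of $\Lambda_x$, or $0$ if there is none. Apply Theorem 4.1 to each $E_i$. Merge the lists, add the zero codeword, and let $g'$ be the selected codeword. Assume that all these steps succeed.

If $g(x)\in\Lambda_x$ for at least an $\epsilon$ fraction of $x$, then some $E_i$ agrees with $g$ on a fraction at least $\epsilon^3/2>c_0\sqrt{n/q}$. In that case $g'=g$.

So suppose $g'\ne g$. For all but an $\epsilon+n/q\le2\epsilon$ fraction of $x$, the value $c=g(x)$ lies outside $\Lambda_x$ and differs from $c'=g'(x)$. Fix such an $x$, and let $\psi=h(f_g-\beta)$. For each $\omega$, this is a function of the independent values $\pi(c)$ and $\pi(c')$, with mean zero over $\pi(c)$. It is therefore a combination of characters $\chi_s$ with $s_c\ne0$. Also $\mathbb E_{\pi,\omega}[\psi^2]\le1$. By Cauchy–Schwarz,
$$|\mathbb E_{\pi,\omega}[M\psi]|\le\sqrt{I_x(c)}<\epsilon.$$
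For every other $x$ the left side is at most $1$. Averaging over $x$ gives (4.1). ∎

LEMMA 4.2. (HARDNESS) *Let $\{g_n\}$ be selectable. From a circuit $C$ that agrees with $f_{g_n}$ on a $\frac34+\delta$ fraction of inputs, one can construct a circuit for $g_n$ in time $\mathrm{poly}(n,|C|)$, with overwhelming probability.*

*Proof.* Apply Lemma 4.1 to $M=(1+C)/2$. Since $f_g-\beta$ has mean zero,
$$\mathbb E[M(f_g-\beta)]=\tfrac12\big(\mathbb E[Cf_g]-\mathbb E[C\beta]\big)\ge\tfrac12\big(\tfrac12+2\delta-\mathbb E|\beta|\big)=\delta.$$
Thus (4.1) fails for $h=1$, and so $g'=g$. ∎

**4.2 Prediction without Certification.** We now use the decoded codeword without knowing whether it is correct.

LEMMA 4.3. (PREDICTION) *If $\{g_n\}$ is selectable, then $\{f_{g_n}\}$ has a $(\delta,\delta/100)$-predictor.*

*Proof.* Let $\mu(M)\ge\delta$, so that an event of probability $p$ has probability at most $p/\delta$ under $M$. Obtain $g'$ from Lemma 4.1, and put $F=f_{g'}$ and $\sigma=F\beta$. For a multiple $\tau\in[-1,1]$ of $2/q$, let $v_\tau$ be $+1$ where $\sigma\ge\tau$ and $-1$ elsewhere.

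Each value of $\sigma$ has probability at most $2/(q\delta)$ under $M$. As $\tau$ increases, $\mathbb E_M[v_\tau]$ therefore falls from $1$ to a negative number in steps of at most $4/(q\delta)=o(\delta)$. Estimate all these means to within $\delta/200$ by sampling, and choose the $\tau$ whose estimate is closest to $\delta/20$. With overwhelming probability,
$$\delta/30\le\mathbb E_M[v_\tau]\le\delta/15.$$
The predictor outputs $h=Fv_\tau$.

If $g'=g$, then $\mathbb E_M[hf_g]=\mathbb E_M[v_\tau]\ge\delta/30$.

Otherwise (4.1) applies to $h$. The event $|\sigma-\tau|<\delta/5$ confines $|\beta|$ to an interval of length $2\delta/5$. It has probability at most $2\delta/5+2/q\le\delta/2$, and hence at most $\frac12$ under $M$. Therefore
$$\mathbb E_M[h\beta]=\mathbb E_M[v_\tau\sigma]=\mathbb E_M|\sigma-\tau|+\tau\,\mathbb E_M[v_\tau]\ge\frac\delta{10}-\frac\delta{15}=\frac\delta{30}.$$
By (4.1), $\mathbb E_M[hf_g]\ge\delta/30-3\epsilon/\delta\ge\delta/40$.

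In both cases the advantage is at least $\delta/80$. After accounting for the failure probability, it is at least $\delta/100$. ∎

REMARK 4.1. *Our question is specific to the uniform lemma. If the weak circuit may depend arbitrarily on $M$, then selection can be replaced by hardwiring a position in the list. The non-uniform versions of Lemmas 4.2 and 4.3 then hold for every family of codewords. By counting, some family requires circuits of size $2^{\Omega(m)}$, which gives an unconditional counterexample.*

## 5 A Hard-Core Lemma with Oracle Gates

We now prove the four theorems. Write $\bar A^M(x)\in[-1,1]$ for the expected output of $A$. The guarantee of a predictor then reads
$$\mathbb E[Mf\bar A^M]\ge2\gamma\,\mu(M).\tag{5.1}$$

**5.1 Proof of Theorem 1.2.** Choose powers of two $\rho\in(\gamma\delta/2,\gamma\delta]$ and $\xi\in(\eta\gamma\delta/4,\eta\gamma\delta/2]$. Consider the referee $R$ in Figure 2.

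> **Input:** Oracles for $F$ and $G$. Let $H=\{x:F(x)\ne G(x)\}$, and let $M_H$ be $1$ on $H$ and $\rho$ elsewhere.
>
> 1. Estimate the density $\mu(H)$ to within $\rho/4$, with failure probability at most $\xi$.
> 2. If the estimate is below $\delta-\rho/4$, output $0$.
> 3. Otherwise, draw a uniform $x$ and output $\frac12(F(x)-G(x))\cdot A^{M_H}(x)$.

Figure 2: The predictor as a referee.

The referee has size $\mathrm{poly}(n,\log\frac1\eta)$. Exchanging $F$ and $G$ negates its output, so $u(F,G)=\mathbb E[R^{F,G}]$.

CLAIM 1. *Every $G$ satisfies $u(f,G)\ge-\xi$. If $G$ differs from $f$ on at least a $\delta$ fraction of inputs, then $u(f,G)\ge\gamma\delta-\xi$.*

*Proof.* If $\mu(H)<\delta-\rho/2$, Step 3 is reached with probability at most $\xi$, so $u(f,G)\ge-\xi$. Otherwise, since $\delta\le\frac12$,
$$\mu(M_H)\ge\rho+(1-\rho)(\delta-\rho/2)\ge\delta.$$
Thus (5.1) applies to $M_H$. The points outside $H$ contribute at most $\rho$ to its left side, and $\frac12(f-G)=1_Hf$. The expected output of Step 3 is therefore
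$$\mathbb E[1_Hf\bar A^{M_H}]\ge2\gamma\delta-\rho\ge\gamma\delta.$$
In particular $u(f,G)\ge0$. If $\mu(H)\ge\delta$, then Step 3 is reached with probability at least $1-\xi$. ∎

Let $\mathcal G$ be the list from Lemma 3.1. Let $p$ be the fraction of its members that differ from $f$ on at least a $\delta$ fraction of inputs. By the claim, $p\gamma\delta-\xi\le\xi$, so $p\le\eta$.

For any referee $R$ and $w=(R,1^{\log(1/\xi)},i)$, define $K(w,x)$ to be the value at $x$ of the $i$-th member of the list. Lemma 3.1 shows that $K\in\mathrm{EXP}^{\mathrm{NP}}$. The algorithm $B$ writes down the referee of Figure 2, the accuracy, and a uniformly random index $i$. ∎

**5.2 Proof of Theorem 1.3.** We need a selectable family that encodes $L$. Following Krentel [16] and Hirahara [8], we use a lexicographically greatest witness. We pack the witness and its proof of validity into one codeword.

LEMMA 5.1. *For every $L\in\mathrm{EXP}^{\mathrm{NP}}$ there are an integer $a$ and a selectable family $\{g_n\}$ such that $L$ can be decided on inputs of length $k=\lfloor n^{1/a}\rfloor$ in polynomial time with oracle access to $g_n$.*

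*Proof.* Take a machine that writes the truth table of $L$ at length $k$ in time $2^{\mathrm{poly}(k)}$, using a number of SAT queries that depends only on $k$. A *record* consists of three parts, in this order:

1. claimed answers to the queries;
2. a satisfying assignment for each query whose claimed answer is $1$;
3. the accepting tableau of a computation that runs the machine with these answers and checks the assignments.

The true answers have a record. At the first position where any record departs from the true answers, it must claim $0$ in place of $1$. Hence the lexicographically greatest record has the true answers. Its tableau contains the truth table of $L$ at fixed positions.

The succinct Cook–Levin theorem [1] gives an arithmetic formula $\Phi$ over $\mathbb F_2$, computable in time $\mathrm{poly}(k)$, with the following property. Call $W:\{0,1\}^r\to\{0,1\}$ a *solution* if
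$$\Phi\big(z,W(y^{(1)}),W(y^{(2)}),W(y^{(3)})\big)=0\quad\text{for all }z\in\{0,1\}^{r'},$$
where $y^{(1)},y^{(2)},y^{(3)}$ are the last three blocks of $r$ coordinates of $z$. Then the truth table of every solution begins with a record, and every record extends to a solution. Here $r,r'=\mathrm{poly}(k)$.

For a codeword $g$, write $g[i](y)=g(i,0,\dots,0,y)$, and let $\tilde W(y)=g[0](y)$ for $y\in\mathbb F^r$. Using the vanishing certificates of [3], call $g$ *valid* if $\tilde W$ is multilinear and
$$\tilde W(y)^2-\tilde W(y)=\sum_{i=1}^{r}(y_i^2-y_i)\,g[i](y),$$
$$\Phi\big(z,\tilde W(y^{(1)}),\tilde W(y^{(2)}),\tilde W(y^{(3)})\big)=\sum_{i=1}^{r'}(z_i^2-z_i)\,g[r+i](z).$$
If $g$ is valid, then $\tilde W$ restricts to a solution on the cube.

Conversely, let $\tilde W$ be the multilinear extension of a solution. Both left sides vanish on the cube. Dividing them by the polynomials $y_i^2-y_i$, respectively $z_i^2-z_i$, leaves multilinear remainders that vanish on the cube and are therefore zero. Interpolate $\tilde W$ and the quotients in the first variable. The result has degree $\mathrm{poly}(k)$ and uses $\mathrm{poly}(k)$ variables, so it is a valid codeword when $a$ is large enough.

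Order $\mathbb F^m$ lexicographically, and compare codewords at the first point where they differ. Let $g_n$ be the greatest valid codeword. The points $(0,\dots,0,y)$ come first in this order. Moreover, two distinct multilinear polynomials first differ at a boolean point. Indeed, if they differ at a point with $y_i\notin\{0,1\}$, they also differ after $y_i$ is replaced by one of $0$ and $1$. Hence $g_n$ extends the greatest solution, and $L$ can be read from it.

It remains to select. Validity, including multilinearity, is a list of polynomial identities of degree $O(n^2)$, which we test at random points. If only one of two codewords is valid, pick it. If both are valid and distinct, find the first point where they differ, one coordinate at a time. At each coordinate, take the least value for which the difference does not vanish identically in the remaining variables. This requires at most $mq$ identity tests. Pick the codeword that is greater at that point. In all other cases pick either one. ∎

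Let $f=\{f_{g_n}\}$. Lemma 4.3 provides the predictor. By Lemma 4.2, polynomial-size circuits with agreement $\frac34+\delta$ give polynomial-size circuits for $g_n$. Taking $n=k^a$ gives such circuits for $L$. ∎

**5.3 Proof of Theorem 1.1.** If $K\in\mathrm{P/poly}$, then Theorem 1.2 implies (N). If $K\in\mathrm{BPP}$, we can turn $K(w,\cdot)$ into a circuit by amplifying and fixing random coins, which implies (U).

For the converses, take $\delta=\frac18$, so that $1-\delta=\frac34+\delta$. By Theorem 1.3, (N) implies $\mathrm{EXP}^{\mathrm{NP}}\subseteq\mathrm{P/poly}$.

Now assume (U). It implies (N), and $\mathrm{EXP}^{\mathrm{NP}}\subseteq\mathrm{P/poly}$ implies $\mathrm{EXP}^{\mathrm{NP}}=\mathrm{EXP}=\Sigma_2^p$ [4, 14]. Toda's theorem [18] gives $\Sigma_2^p\subseteq\mathrm{BPP}^{\oplus\mathrm P}$. It therefore suffices to compute, in BPP, the parity of the number of satisfying assignments of a 3-CNF. We use the bootstrapping method of Impagliazzo and Wigderson [12].

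For $2^j\le n<2^{j+1}$, put $k=\lfloor2^{j/4}\rfloor$. All these lengths use the same field. For each of the $8k^3$ clauses $e$ on $y_1,\dots,y_k$, introduce a variable $b_e$, and let $V_e(y)$ be the cubic polynomial indicating that $y$ violates $e$. Define
$$p_0(b,y)=\prod_e\big(1-b_eV_e(y)\big),\qquad p_t=p_{t-1}|_{y_t=0}+p_{t-1}|_{y_t=1}.$$
When $b$ is the indicator vector of a 3-CNF, $p_k$ is the required parity. With further variables $z_0,\dots,z_k$, put
$$g_n=\sum_{t=0}^{\min(n-2^j,\,k)}z_t\,p_t.$$
The degree and the number of variables are $O(n^{3/4})$, so $g_n$ is a codeword. It is characterized by efficiently testable identities: it ignores the unused variables, it is a linear form in the relevant $z_t$, its first coefficient is $p_0$, and its coefficients obey the recurrence. Hence this family is selectable. By Lemma 4.3, (U) applies to $\{f_{g_n}\}$.

We construct circuits for $g_n$ for $n=2^j,\dots,2^j+k$ in turn. The first is immediate. Given a circuit for $g_{n-1}$, we can evaluate $g_n$ by the recurrence, and so answer queries to $f_{g_n}$. Run the algorithm of (U) $n$ times, decode each output as in Lemma 4.2, and select among the resulting codewords. With overwhelming probability this gives a circuit for $g_n$.

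The size of this circuit is bounded by a fixed polynomial in $n$, regardless of how the queries were answered. The whole procedure therefore takes polynomial time, and its last circuit computes $p_k$. Formulas with fewer than $k$ variables are padded with variables that are forced to be true. ∎

**5.4 Proof of Theorem 1.4.**

**5.4.1 The error cannot be improved.** Let $k$ be a power of two with $16/\epsilon^2\le k<32/\epsilon^2$. Write inputs as $(x,z)$ with $z\in\{\pm1\}^k$. Let $Y$ be an initial segment of the strings $x$, with density $\nu$ satisfying
$$2\delta(1-\epsilon/2)\le\nu\le2\delta(1-\epsilon/4).$$
For a map $g:Y\to[k]$, let $f(x,z)=z_{g(x)}$ if $x\in Y$, and $f(x,z)=1$ otherwise.

Outside $Y$, the predictor outputs $1$. On $Y$, it picks a uniform $i\in[k]$ and queries $M(x,z^{(i)})$, where $z^{(i)}$ is $z$ with coordinate $i$ flipped. With probability equal to the answer it outputs $z_i$. Otherwise it outputs a random sign.

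Let $\mu_x=\mathbb E_zM(x,z)$. For $x\in Y$,
$$\mathbb E_z[Mf\bar A^M]=\frac1k\sum_i\mathbb E_z\big[M(x,z)M(x,z^{(i)})\,z_iz_{g(x)}\big].$$
The terms with $i\ne g(x)$ vanish, since flipping $z_i$ negates the expression inside the expectation. The remaining term is at least $2\mu_x-1$, because $st\ge s+t-1$ for $s,t\in[0,1]$. For $x\notin Y$, the left side equals $\mu_x\ge2\mu_x/k$. Thus, when $\mu(M)\ge\delta$,
$$\mathbb E[Mf\bar A^M]\ge\frac{2\mu(M)-\nu}{k}\ge\frac{\epsilon}{2k}\,\mu(M).$$
This gives (5.1) with $\gamma=\epsilon^3/128$, for every $g$.

Now choose $g$ at random and fix a circuit $C$. The correlations $\mathbb E_z[C(x,z)z_{g(x)}]$ are independent over $x\in Y$. Each has mean at most
$$\frac1k\,\mathbb E\Big|\sum_iz_i\Big|\le\frac1{\sqrt k}\le\frac\epsilon4.$$
By Hoeffding's bound, their average exceeds $\epsilon/2$ with probability $\exp(-\Omega(2^n))$. There are only $\exp(O(n2^{n/2}))$ circuits with $O$-gates and at most $2^{n/2}$ wires. So for some $g$, all of them have error at least $\frac\nu2(1-\frac\epsilon2)\ge(1-\epsilon)\delta$.

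**5.4.2 One query can prevent boosting.** Let $N$ be an $n$-bit product of two distinct odd primes, known to the predictor. Let $\mathcal J_N$ be the group of units with Jacobi symbol $1$. The squares form a subgroup of index two. The quadratic residuosity assumption [7] says that, for a random such modulus, random squares and random non-squares in $\mathcal J_N$ are indistinguishable. We ignore exponentially small sampling errors.

On the domain $\mathcal J_N^2$, let $f(y_1,y_2)=1$ exactly when both coordinates are squares. Given $x=(y_1,y_2)$, choose a uniform matrix $\begin{pmatrix}a&b\\c&d\end{pmatrix}\in GL_2(\mathbb F_2)$ and uniform units $r_1,r_2$, and put
$$x'=(y_1^ay_2^br_1^2,\;y_1^cy_2^dr_2^2).$$
Then $x'$ is uniform among the points with $f(x')=f(x)$.

With probability $\frac13$, the predictor queries $x'$ and outputs $+1$ with probability $M(x')$. With probability $\frac23$, it queries a uniform point $x''$ and outputs $-1$ with probability $M(x'')$. In all remaining cases it outputs a random sign.

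Let $\mu_+$ and $\mu_-$ be the averages of $M$ on $f^{-1}(1)$ and $f^{-1}(-1)$. Then $\mu=\mu(M)=(\mu_++3\mu_-)/4$ and $\bar A^M(x)=(\mu_{f(x)}-2\mu)/3$. Hence
$$\mathbb E[Mf\bar A^M]=\frac{\mu_+^2-3\mu_-^2-2\mu(\mu_+-3\mu_-)}{12}=\frac{\mu_+^2+3\mu_-^2}{24}\ge\frac{\mu^2}{6}.$$
The advantage is thus at least $\mu/12$ on every measure.

Finally, let a circuit $C$ have averages $c_+$ and $c_-$ on $f^{-1}(1)$ and $f^{-1}(-1)$. Then
$$\mathbb E[Cf]=\frac{c_+-3c_-}{4}\le\frac12+\frac{c_+-c_-}{4}.$$
Agreement $\frac34+\zeta$ therefore implies $c_+-c_-\ge8\zeta$. Given $y\in\mathcal J_N$, form $x'$ from $x=(y,1)$ and output $C(x')$. This distinguishes squares from non-squares with advantage at least $4\zeta$, so $\zeta$ is negligible. ∎
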